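\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\al{\bm{\alpha}}
\def\be{\bm{\beta}}
\def\ee{\mathbf{e}_1}
\def\dd{\mathbf{d}}

\title{Quantile Residual Lifetime Regression and the Joint Distribution of Multivariate Failure Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile residual lifetime (QRL) regression describes how covariate effects on the remaining times to several diseases change while a subject stays disease-free. It is fitted separately at each quantile level and follow-up time, which leaves open whether the regressions can all be true. We give a necessary and sufficient condition for them to come from one joint distribution, for any number $m$ of events and without smoothness assumptions. For smooth coefficients the condition is a differential inequality, and the distribution is constructed explicitly. When $m\ge2$, time-varying effects of every shape can occur. At levels above $1/m$ any smooth noncrossing coefficients are attainable, and this threshold is sharp. In contrast, if the events have a common regression and their copula does not depend on the covariates, the slope of a continuous covariate must be constant over both levels and times. For two events without ties, the coefficients determine the joint distribution. This gives a root-$n$ asymptotically normal estimator of the conditional joint survival function from censored data, with no copula family and no smoothing over covariates.
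\end{abstract}

\section{Introduction}

Cohort studies often follow each participant for several diseases whose onset times are dependent. A participant who is still healthy after some years will want to know how long he or she can expect to remain free of each disease, and which risk factors still matter. The answers may change as follow-up proceeds.

Quantile residual lifetime (QRL) regression addresses these questions directly. For one failure time it was developed by Jung et al.\ (2009), Ma and Wei (2012) and Li et al.\ (2016), among others. Yu, Xiang and Jeong (2025) extended it to multivariate failure times, treating their dependence as a nuisance. Their analysis of the Framingham heart study reports effects that vary with both the quantile level and the follow-up time, or landmark. Their theory concerns one level and one landmark at a time. To read the estimates together, one needs to know that some population satisfies all the regressions at once. The issue is visible in their simulations. Every scenario with a time-varying slope has a binary covariate, and every scenario with a continuous covariate has exponential lifetimes or a zero slope.

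Earlier work on existence falls into three groups. The first studies which functions are quantile residual life functions of a single lifetime, and whether they determine its law (Joe and Proschan, 1984; Gupta and Langford, 1984). The second concerns landmark prediction from longitudinal markers. Jewell and Nielsen (1993) formulated a consistency requirement, and Zhu et al.\ (2019) and Li et al.\ (2023) constructed marker processes under which certain landmark models hold. That device is unavailable with baseline covariates. The third treats bivariate residual life quantiles, starting from a given joint law (Shafaei Noughabi and Kayid, 2019; Abrams et al., 2021). The closest converse that we know is the description of bivariate laws with lack of memory by Marshall and Olkin (1967); see also Ghurye and Marshall (1984). It covers residual lifetime distributions that do not change with the landmark.

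In this paper we solve the existence problem. The motivating question of Yu et al.\ (2025) concerns a subject who is disease-free at the landmark, while their marginal model conditions only on the absence of the event being predicted. We condition on the absence of all $m$ events. The marginal model is then the case $m=1$, applied to each event in turn.

The difference turns out to be decisive. For $m=1$, and for any $m$ under a copula free of the covariates, a shared continuous covariate cannot have an effect that varies with the level or the landmark. For $m\ge2$ and unrestricted dependence such effects can occur, and we determine exactly which ones do. The change of the coefficients with the landmark is thus tied to the dependence among the events. For two events it determines that dependence, so QRL regression becomes a regression model for the joint distribution.

Section 2 introduces the model and the estimators. Section 3 states the existence theorems, their consequences and the asymptotic theory. Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

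\section{Methodology}

\subsection{Data and event-free QRL regression model}

A cluster, such as a subject, has failure times $T_1,\ldots,T_m\in(0,\infty)$ and covariates $\X=(\X_1,\ldots,\X_m)$. Each $\X_j\in\mathbb R^p$ has first entry one, and $\ee$ denotes the first unit vector. Let $M=\min_jT_j$, and let $\mathcal T\subset[0,\infty)$ be a set of landmarks containing $0$. The event-free QRL model is
\begin{equation}\label{model}
\Pr\left[T_j\le t+\exp\{\x_j^T\al(\tau,t)\}\mid M>t,\ \X=\x\right]=\tau
\end{equation}
for $j=1,\ldots,m$, $\tau\in(0,1)$ and $t\in\mathcal T$. Event-specific coefficients are included through interactions with the event type.

We fix $\x$ and usually suppress it. Put $Q_j(\tau,t)=\exp\{\x_j^T\al(\tau,t)\}$. Model \eqref{model} prescribes the law $F_j^t$ on $(t,\infty)$ with quantile function $t+Q_j(\cdot,t)$, which we call a \emph{forecast}. Its distribution function is written $F_j(y\mid t)$.

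More generally, let $F_j^t$ be arbitrary probability measures on $(t,\infty)$. A law $\Pi$ on $(0,\infty)^m$ \emph{generates} them if
\[
\Pi(M>t)>0,\qquad \Pi(T_j\in\cdot\mid M>t)=F_j^t\qquad(j=1,\ldots,m;\ t\in\mathcal T).
\]
The forecasts are \emph{coherent} if such a law exists. A law has \emph{no ties} if $T_1,\ldots,T_m$ are almost surely distinct.

\subsection{Estimation procedure}

For clusters $i=1,\ldots,n$ we observe $\X_{ij}$, $Y_{ij}=\min(T_{ij},C_{ij})$ and $\Delta_{ij}=I(T_{ij}\le C_{ij})$, where the $C_{ij}$ are censoring times. Let $R_i(s)=I(\min_kY_{ik}\ge s)$. Fix a landmark $t>0$, a follow-up limit $t_u>t$ and levels $0<\tau_a<\tau_b<1$.

Let $\widehat G_j$ be the Kaplan--Meier estimator of $G_j(y)=\Pr(C_j>y\mid\min_kC_k>t)$ among the clusters with $R_i(t)=1$. Put $W_{ij}=\Delta_{ij}I(Y_{ij}\le t_u)/\widehat G_j(Y_{ij})$. We use the estimating function of Li et al.\ (2016) and Yu et al.\ (2025) on this risk set:
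\begin{equation}\label{ee}
\Psi_n(\mathbf a,\tau)=\frac1n\sum_iR_i(t)\sum_j\X_{ij}\left[W_{ij}I\{Y_{ij}\le t+\exp(\X_{ij}^T\mathbf a)\}-\tau\right].
\end{equation}
It is a subgradient of the convex function
\[
\frac1n\sum_{i:R_i(t)=1}\sum_j\left[W_{ij}\{\X_{ij}^T\mathbf a-\log(Y_{ij}-t)\}_+-\tau\X_{ij}^T\mathbf a\right],
\]
and $\widehat\al(\tau,t)$ is a minimizer, found by linear programming.

Theorem \ref{smooth} below shows that \eqref{model} makes the cause-specific hazards of the first event log-linear in the covariates. We estimate them by a histogram sieve, as in Murphy and Sen (1991). Split $(0,t]$ into $L$ intervals $I_l$ of length $\delta=t/L$, put $N_{ij}(s)=\Delta_{ij}I(Y_{ij}=\min_kY_{ik}\le s)$, and let $\widehat\be_l$ solve
\begin{equation}\label{pois}
U_l(\mathbf b)=\frac1{n\delta}\sum_{i,j}\X_{ij}\int_{I_l}\left\{dN_{ij}(s)-R_i(s)\exp(-\X_{ij}^T\mathbf b)\,ds\right\}=0.
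\end{equation}
If a minimizer or a root does not exist, the estimator is set to zero.

For $m=2$ and $y>t$ we estimate $S(y,t\mid\x)=\Pr(T_1>y,T_2>t\mid\X=\x)$ by $\widehat S=\exp(-\widehat H)(1-\widehat F)$, where
\begin{equation}\label{est}
\widehat H=\delta\sum_{l,j}\exp(-\x_j^T\widehat\be_l),\qquad
\widehat F=\tau_a+\int_{\tau_a}^{\tau_b}I\{\x_1^T\widehat\al(\tau,t)\le\log(y-t)\}\,d\tau .
\end{equation}
The second formula is the inversion used by Chernozhukov et al.\ (2010). The other side of the diagonal is treated by exchanging the two events.

\section{Existence and Asymptotic Properties}

\subsection{Existence and identification}

For landmarks $s<t$, define
\[
\rho(s,t)=\max\{c\ge0:\ F_j^s\ge cF_j^t\text{ as measures, for every }j\},
\]
and
\[
\overline P(t)=\inf\prod_{l=1}^k\rho(t_{l-1},t_l),
\]
where the infimum is over finite chains $0=t_0<\cdots<t_k=t$ in $\mathcal T$, and $\overline P(0)=1$. Domination of this kind is the criterion of Diaconis and Zabell (1982) for one law to be a conditional version of another. Here the conditioning event is not free, since it is defined by the variables being forecast.

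\begin{thm}\label{general}
(Existence.) For any $m\ge1$ and any landmark set $\mathcal T\ni0$, forecasts $F_j^t$ are coherent if and only if $\overline P(t)>0$ for all $t\in\mathcal T$ and
\begin{equation}\label{star}
\rho(s,t)\ge1-\sum_{j=1}^mF_j(t\mid s)\qquad\text{for all }s<t\text{ in }\mathcal T.
\end{equation}
Every generating law satisfies $\Pi(M>t)\le\overline P(t)$. If the forecasts are coherent, some generating law attains equality at all landmarks.
\end{thm}

For $m=1$, comparing total masses turns \eqref{star} into an equality, and $F^t$ must be $F^s$ conditioned on $(t,\infty)$. For $m\ge2$, the absence of the other events is also informative, and \eqref{star} states exactly how far it can move a forecast. Atoms are allowed, so the theorem also applies to lifetimes truncated at the end of follow-up.

For regression coefficients the criterion becomes explicit under the following condition.

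\begin{cond}\label{c1}
The landmark set is $[0,t_*]$ with $0<t_*<\infty$, and each $\x_j$ lies in a compact set $\mathcal X$. The function $\bm\gamma(\tau,t)=\al(\tau,t)-\ee\log\tau$ is $C^2$ on $[0,1)\times[0,t_*]$. For $\x_j\in\mathcal X$, $\x_j^T\partial_\tau\al>0$, and $\x_j^T\al(\tau,t)\to\infty$ as $\tau\to1$.
\end{cond}

Condition \ref{c1} ensures that quantiles do not cross and that each forecast has a smooth positive density. Write $\be(t)=\bm\gamma(0,t)$ and
\[
h_j(t)=\exp\{-\x_j^T\be(t)\},\qquad \lambda(t)=\sum_{j=1}^mh_j(t),\qquad P(t)=\exp\Big\{-\int_0^t\lambda(s)\,ds\Big\}.
\]
Define also
\[
D_j(\tau,t)=\frac{1+\partial_tQ_j}{\partial_\tau Q_j}=\frac{\exp(-\x_j^T\al)+\x_j^T\partial_t\al}{\x_j^T\partial_\tau\al},\qquad D_j(0,t)=h_j(t).
\]

\begin{thm}\label{smooth}
(Characterization of the coefficients.) Under Condition \ref{c1}, model \eqref{model} is coherent at $\x$ if and only if
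\begin{equation}\label{ineq}
\partial_\tau D_j(\tau,t)+\lambda(t)\ge0\qquad\text{for all }j,\ \tau,\ t.
\end{equation}
In that case a generating law without ties exists. Under every such law, the first event has cause-specific hazards $h_1,\ldots,h_m$ on $[0,t_*]$, and for almost every $t\le t_*$,
\begin{equation}\label{after}
\Pr\{T_j\le t+Q_j(\tau,t)\mid M=t\}=\tau+D_j(\tau,t)/\lambda(t).
\end{equation}
If $m=2$, then
\begin{equation}\label{joint}
S(y,t\mid\x)=P(t)\{1-F_1(y\mid t)\},\qquad t\le\min(y,t_*),
\end{equation}
and symmetrically. Hence $\al$ determines the joint survival function wherever one of its arguments is at most $t_*$.
\end{thm}

Formula \eqref{after} shows what the derivative of the coefficients in $t$ measures. It determines how the prognosis for each event changes when a first event occurs. The proof also gives a way to simulate from any coherent model.

For $m\ge3$ the joint law need not be unique, but the remaining ambiguity can be computed. Let $K_j(y\mid s)=\Pr(T_j\le y\mid M=s)$, which is given by \eqref{after} for $y\ge s$ and is zero for $y<s$.

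\begin{cor}\label{bounds}
Assume Condition \ref{c1} and \eqref{ineq}, and let $y_1,\ldots,y_m\le t_*$. Over the generating laws without ties, $\Pr(T_j\le y_j\text{ for some }j)$ takes exactly the values from $\int_0^{t_*}P\lambda\,\underline u\,ds$ to $\int_0^{t_*}P\lambda\,\overline u\,ds$, where
\[
\underline u(s)=\max\Big\{\max_jK_j(y_j\mid s),\sum_{j:y_j\ge s}\frac{h_j(s)}{\lambda(s)}\Big\},\qquad
\overline u(s)=\min\Big\{1,\sum_jK_j(y_j\mid s)\Big\}.
\]
\end{cor}

\subsection{Which covariate effects can occur}

\begin{thm}\label{flex}
(Flexibility and the threshold $1/m$.) Let $m\ge2$ and let $\mathcal X$ be compact.

(a) Suppose that $\al$ satisfies Condition \ref{c1} and that the left side of \eqref{ineq} is bounded away from zero, uniformly over $\x\in\mathcal X^m$. Independent exponential regression models have this property. Let $\bm\eta$ be any $\mathbb R^p$-valued $C^2$ function on $[0,1)\times[0,t_*]$ that vanishes for $\tau\ge\tau_1$, where $\tau_1<1$. Then $\al+\epsilon\bm\eta$ is coherent at every $\x\in\mathcal X^m$ for all small $|\epsilon|$.

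(b) Let $1/m<\tau_0<\tau_1<1$. Every $C^2$ function $\al$ on $[\tau_0,\tau_1]\times[0,t_*]$ with $\x_j^T\partial_\tau\al>0$ on $\mathcal X$ extends to all levels so that Condition \ref{c1} holds and \eqref{model} is coherent at every $\x\in\mathcal X^m$.

(c) Part (b) fails if $\tau_0\le1/m$. Indeed, if Condition \ref{c1} holds and \eqref{model} is coherent at some $\x$ with $\x_1=\cdots=\x_m$, then $t+Q_1(\tau,t)$ is nondecreasing in $t$ for every $\tau\le1/m$.
\end{thm}

Monotonicity of $t+Q(\tau,t)$ is the classical restriction for one lifetime (Joe and Proschan, 1984). It persists up to the level $1/m$ and no further. For two events the median is the critical level.

The next theorem shows that the usual dependence models cannot produce this flexibility. It concerns a continuous covariate $z$ shared by the members of a cluster, as body mass index and blood pressure are in the analysis of Yu et al.\ (2025).

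\begin{thm}\label{rigid}
(Rigidity under a fixed copula.) Let $m\ge1$ and assume Condition \ref{c1}. Suppose that \eqref{model} holds at $\x_1=\cdots=\x_m=\x_0+z\dd$ for all $z$ in an open interval, and that the copula of $(T_1,\ldots,T_m)$ does not depend on $z$. Then the slope $\dd^T\al(\tau,t)$ is one constant for all $\tau$ and $t$. If this constant is nonzero, $\x_0^T\al(\tau,t)$ does not depend on $t$ either.
\end{thm}

The copula is arbitrary. The theorem therefore covers proportional hazards models with a shared frailty independent of the covariates (Oakes, 1989), copula models with constant association parameters, and multivariate accelerated failure time models. For $m=1$ the copula assumption is empty, so it covers the marginal model too. If \eqref{model} holds and the effect of $z$ varies, then the association among the events must depend on $z$.

\begin{rem}
To show that the slope at a given level $\tau$ is constant in $t$, the proof uses the linear model only at that level and at the landmark $0$. A time-varying median effect is thus already incompatible with linear quantile regression at baseline under a fixed copula.
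\end{rem}

\subsection{Asymptotic normality}

\begin{cond}\label{c2}
The clusters are independent and identically distributed. For every $\x$ in the support of $\X$, the failure times satisfy \eqref{model} and have no ties. The matrix $\sum_jE(\X_j\X_j^T)$ is positive definite. The censoring vector is independent of the failure times and covariates, has continuous margins, and satisfies $\Pr(\min_jC_j>t_u)>0$. Finally, $t\le t_*$ and $t+\exp\{\x_j^T\al(\tau_b,t)\}<t_u$ on $\mathcal X$.
\end{cond}

The censoring times within a cluster may be dependent, and may be equal.

\begin{thm}\label{clt}
(Asymptotic normality.) Assume Conditions \ref{c1} and \ref{c2}.

(a) Uniformly in $\tau\in[\tau_a,\tau_b]$,
\[
n^{1/2}\{\widehat\al(\tau,t)-\al(\tau,t)\}=-\Lambda(\tau)^{-1}n^{-1/2}\sum_i\bm\omega_i(\tau)+o_p(1),
\]
and the right side converges weakly to a continuous Gaussian process.

(b) Let $m=2$, let $\x$ be in the support of $\X$, and let $\tau^*=F_1(y\mid t)\in(\tau_a,\tau_b)$. If $L/n^{1/4}\to\infty$ and $L/n^{1/2}\to0$, then $n^{1/2}\{\widehat S-S(y,t\mid\x)\}$ converges to a centered normal law whose variance is that of
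\[
P(t)\,\frac{\x_1^T\Lambda(\tau^*)^{-1}\bm\omega_1(\tau^*)}{\x_1^T\partial_\tau\al(\tau^*,t)}+S(y,t\mid\x)\,\zeta_1 .
\]
The matrix $\Lambda$ and the mean-zero variables $\bm\omega_i$ and $\zeta_i$ are defined in the Appendix.
\end{thm}

The tools are familiar. Part (a) follows Peng and Fine (2009), and Tian et al.\ (2005) used undersmoothing to estimate survival functions under time-varying Cox coefficients. The new point is that, by \eqref{joint}, these two fits recover the joint law. The rate is $n^{-1/2}$ for any fixed number of continuous covariates.

\section{An illustrative example}

Let the members of a cluster share the covariate vector $\x_1$. For $k>0$ and a $C^2$ function $\mathbf b$, take
\[
\al(\tau,t)=\ee\log\{(1-\tau)^{-1/k}-1\}+\mathbf b(t),\qquad \sigma(t)=\exp\{\x_1^T\mathbf b(t)\}.
\]
Each residual lifetime then has survival function $(1+u/\sigma)^{-k}$. Here $\lambda=mk/\sigma$ and
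\[
-\partial_\tau D_j=\sigma^{-1}\{k\sigma'+(k+1)(1-\sigma')(1-\tau)^{1/k}\}.
\]
This is affine in $(1-\tau)^{1/k}\in(0,1]$, so \eqref{ineq} becomes
\begin{equation}\label{lomax}
1-k(m-1)\le\sigma'(t)\le m .
\end{equation}
For $m=1$ this forces $\sigma'=1$. Each further event widens the interval.

Now take $m=2$, $k=1$, $\x_1=(1,z)^T$ with $z\in[0,1]$, and
\[
\sigma(t)=\tfrac12(2+3t)\,r(t)^z,\qquad r(t)=\frac{4+3t}{2+3t}\in(1,2].
\]
The median residual lifetime is $\sigma(t)$. The slope of $z$ is $\log r(t)$, which fades from $\log2$ towards zero. We have $\sigma'=\frac32\{(1-z)r^z+zr^{z-1}\}$, and the arithmetic--geometric mean and Bernoulli inequalities give
\[
\tfrac32\le\sigma'\le\tfrac32\{1+z(1-z)(r+r^{-1}-2)\}\le\tfrac{27}{16}.
\]
So \eqref{lomax} holds. The regression is exactly true at all levels and landmarks under the symmetric law
\[
S(y,t\mid z)=\exp\Big\{-2\int_0^t\frac{ds}{\sigma(s)}\Big\}\frac{\sigma(t)}{\sigma(t)+y-t},\qquad y\ge t.
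\]
By \eqref{after}, an event at time $t$ immediately multiplies the hazard of the other event by $\sigma'(t)$. At $t=0$ this factor is $1.5$ for $z\in\{0,1\}$ and about $1.59$ for $z=1/2$. The association varies with $z$, as Theorem \ref{rigid} requires.

\section{Discussion}

This article determines when QRL regressions for several events describe a single population. For a shared continuous covariate, effects that change over follow-up are incompatible with the marginal model, when that model is imposed at all levels and landmarks. They become possible on the event-free risk set, where the same linear program fits them. Marginal fits at a single landmark remain valid under their own assumptions.

Some limits should be noted. Model \eqref{model} imposes no copula family at any one covariate value, but it restricts how the joint law changes with the covariates, and the rate in Theorem \ref{clt} relies on that restriction. The construction in Theorem \ref{flex}(b) may need a large first-event hazard; the function $\overline P$ in Theorem \ref{general} gives the exact cost for any completed set of forecasts. Theorem \ref{rigid} assumes a common marginal regression, and we have not classified fixed-copula models with different margins. Efficient estimation that pools the landmarks, and the finite-sample behavior of \eqref{est}, remain to be studied.

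\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Technical Proofs}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Pi$ generate the forecasts, and put $P_\Pi(t)=\Pi(M>t)$. Since $\{M>t\}\subset\{M>s\}$, we have $P_\Pi(s)F_j^s\ge P_\Pi(t)F_j^t$. Together with Boole's inequality this gives
\[
1-\sum_jF_j(t\mid s)\le P_\Pi(t)/P_\Pi(s)\le\rho(s,t).
\]
This proves \eqref{star}. Multiplying along chains gives $0<P_\Pi(t)\le\overline P(t)$.

For the converse, first take finitely many landmarks $0=t_0<\cdots<t_k$. We construct laws $\Pi_l$ with margins $F_j^{t_l}$ by backward induction, starting from the product law $\Pi_k$. Given $\Pi_l$, write $s=t_{l-1}$, $t=t_l$ and $\rho=\rho(s,t)\in(0,1]$. If $\rho=1$, then $F_j^s=F_j^t$, and we set $\Pi_{l-1}=\Pi_l$. Otherwise
\[
\nu_j=(F_j^s-\rho F_j^t)/(1-\rho)
\]
is a probability measure on $(s,\infty)$. The numbers $a_j=\nu_j((s,t])=F_j(t\mid s)/(1-\rho)$ satisfy $\sum_ja_j\ge1$ by \eqref{star}.

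We couple the $\nu_j$ in the usual way that attains Boole's bound. Let $V$ be uniform on $(0,1)$, put $V_j=V-\sum_{i<j}a_i$ modulo one, and let $T_j$ be the $V_j$-quantile of $\nu_j$. The arcs $\{V_j\le a_j\}$ cover the circle. Hence the resulting law $\nu$ has margins $\nu_j$ and is concentrated on $\{s<M\le t\}$. Set
\[
\Pi_{l-1}=\rho\Pi_l+(1-\rho)\nu .
\]
Its margins are $F_j^s$, and its restriction to $\{M>t\}$ is $\rho\Pi_l$. By induction, $\Pi_0$ generates the forecasts at $t_0,\ldots,t_k$, and $\Pi_0(M>t_l)=\prod_{i\le l}\rho(t_{i-1},t_i)\ge\overline P(t_l)$.

For general $\mathcal T$, let $\mathcal C$ be the weakly compact set of laws with margins $F_1^0,\ldots,F_m^0$. For Borel sets $B_j$, the map $\Pi\mapsto\Pi(B_1\times\cdots\times B_m)$ is continuous on $\mathcal C$. Indeed, each indicator can be approximated in $L_1(F_j^0)$ by a continuous function with values in $[0,1]$. The error for the product is at most the sum of these errors, uniformly on $\mathcal C$. Therefore
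\[
\mathcal C_t=\big\{\Pi\in\mathcal C:\ P_\Pi(t)\ge\overline P(t),\ \ \Pi(T_j\in B,M>t)=F_j^t(B)P_\Pi(t)\text{ for all }j,B\big\}
\]
is closed. We have shown that every finite intersection of these sets is nonempty. By compactness some $\Pi$ belongs to all of them. It generates the forecasts because $\overline P>0$, and $P_\Pi=\overline P$ on $\mathcal T$ by the first paragraph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
By Condition \ref{c1}, $Q_j=\tau\exp(\x_j^T\bm\gamma)$ is $C^2$ and $\partial_\tau Q_j>0$, including at $\tau=0$. Thus $F_j(y\mid t)$ is $C^2$ on $\{y\ge t,\ 0\le t\le t_*\}$, with positive density $f_j(y\mid t)$. Differentiating $F_j(t+Q_j\mid t)=\tau$ gives $f_j=1/\partial_\tau Q_j$ and $\partial_tF_j=-D_j$ at $y=t+Q_j$. In particular $f_j(t\mid t)=h_j(t)$. Differentiating $\partial_tF_j=-D_j$ in $y$ gives $\partial_tf_j=-f_j\,\partial_\tau D_j$. So \eqref{ineq} is equivalent to
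\begin{equation}\label{kappa}
\kappa_j(t,y):=-\partial_t\{P(t)f_j(y\mid t)\}\ge0 .
\end{equation}

\emph{Necessity.} By \eqref{star} and continuity of the densities,
\[
f_j(y\mid s)\ge\Big\{1-\sum_kF_k(t\mid s)\Big\}f_j(y\mid t),\qquad s\le t<y,
\]
with equality at $t=s$. The right derivative at $t=s$ gives $\partial_tf_j\le\lambda f_j$. This is \eqref{kappa}, and the boundary cases follow by continuity.

\emph{Sufficiency.} For $s\le t_*$ and $y>s$,
\begin{equation}\label{decomp}
P(s)f_j(y\mid s)=\int_s^{y\wedge t_*}\kappa_j(t,y)\,dt+P(y\wedge t_*)f_j(y\mid y\wedge t_*).
\end{equation}
Integrate over $y>s$. By \eqref{kappa} and Tonelli's theorem,
\[
P(s)=\int_s^{t_*}\Big\{\int_t^\infty\kappa_j(t,y)\,dy+P(t)h_j(t)\Big\}dt+P(t_*).
\]
Hence $\int_t^\infty\kappa_j(t,y)\,dy=P(t)\{\lambda(t)-h_j(t)\}$ for almost every $t$.

Generate the failure times as follows. With probability $P(t_*)$, draw them independently from $f_j(\cdot\mid t_*)$. Otherwise draw $(M,J)=(t,j)$ from the subdensity $P(t)h_j(t)$ on $(0,t_*]\times\{1,\ldots,m\}$, and put $T_J=t$. For $k\ne J$, draw $T_k$ independently from the density
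\[
\kappa_k(t,y)\big/\big[P(t)\{\lambda(t)-h_k(t)\}\big],\qquad y>t .
\]
There are no ties. On $\{J\ne j\}$ the pair $(M,T_j)$ has density $\kappa_j$. So the density of $T_j$ on $\{M>s\}$ is the right side of \eqref{decomp}, and the law generates the forecasts. The construction is measurable in $\x$.

\emph{Identification.} Let $\Pi$ be any generating law without ties, and let $0=t_0<\cdots<t_k=t\le t_*$. Then
\[
\sum_lP_\Pi(t_{l-1})\sum_jF_j(t_l\mid t_{l-1})=E_\Pi\big[I(M\le t)\,\#\{j:T_j\text{ is in the cell of }M\}\big].
\]
As the mesh tends to zero, the left side tends to $\int_0^tP_\Pi\lambda\,ds$. The right side tends to $1-P_\Pi(t)$ by bounded convergence, since there are no ties. Thus $P_\Pi=P$, and
\[
\Pi(T_j>y,M>t)=P(t)\{1-F_j(y\mid t)\},\qquad t\le\min(y,t_*).
\]
For $m=2$ this is \eqref{joint}. In general it shows that the law of $(M,T_j)$ on $\{M\le t_*\}$ is the one constructed above, so the cause-specific hazards are the $h_j$. Differentiating in $t$ and dividing by $-P\lambda$ gives \eqref{after}.
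\end{proof}

\begin{proof}[Proof of Corollary \ref{bounds}]
The event in question implies $M\le t_*$. Condition on $M=s$, let $J$ be the first event type, and put $\mathcal J=\{j:y_j\ge s\}$. The events $\{J=j\}$ are disjoint, with probabilities $h_j/\lambda$. For $j\in\mathcal J$, the event $E_j=\{T_j\le y_j\}$ contains $\{J=j\}$ and has probability $K_j(y_j\mid s)$. For $j\notin\mathcal J$ it is empty. This gives the two bounds.

Conversely, represent the events $\{J=j\}$ by a partition of $(0,1)$ into intervals. For $j\in\mathcal J$, choose any sets $E_j\supset\{J=j\}$ of measure $K_j(y_j\mid s)$. Put $T_j=s$ on $\{J=j\}$. On $E_j\setminus\{J=j\}$, draw $T_j$ from $K_j(\cdot\mid s)$ conditioned on $(s,y_j]$. Elsewhere draw it from $K_j(\cdot\mid s)$ conditioned on $(s\vee y_j,\infty)$. With independent draws there are no ties and each pair $(M,T_j)$ keeps its law, so the forecasts are unchanged.

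To attain $\underline u$, choose all the $E_j$ inside one set of measure $\underline u$ that contains $\{J\in\mathcal J\}$. To attain $\overline u$, place the sets $E_j\setminus\{J=j\}$ disjointly outside $\{J\in\mathcal J\}$ until that space is exhausted. Filling from left to right makes both choices measurable in $s$. Mixtures give the intermediate values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flex}]
(a) On the compact set $[0,\tau_1]\times[0,t_*]\times\mathcal X$, the perturbation changes $Q_j$ and its first two derivatives by $O(\epsilon)$, and $\partial_\tau Q_j$ is bounded away from zero. So Condition \ref{c1} persists, and $\partial_\tau D_j$ and $\lambda$ change by $O(\epsilon)$. For $\tau>\tau_1$, $D_j$ does not change. Hence \eqref{ineq} persists. For independent exponential lifetimes, $D_j=h_j(1-\tau)$, and the left side of \eqref{ineq} equals $\sum_{k\ne j}h_k$.

(b) Fix $1/m<\pi_0<\pi_1<\tau_0$ and $\tau_1<\pi_2<1$. Extend $\al$ as a $C^2$ function to a slightly larger interval of levels inside $(\pi_1,\pi_2)$, on which $\x_j^T\partial_\tau\al>0$ still holds. Choose three smooth functions of $\tau$:
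\begin{itemize}
\item $w$ takes values in $[0,1]$, has compact support in that interval, and equals one on a neighborhood of $[\tau_0,\tau_1]$;
\item $\phi$ has $\phi'>0$, and equals $\log\tau$ on $(0,\pi_1]$ and $\log\{-\log(1-\tau)\}$ on $[\pi_2,1)$;
\item $\psi$ equals $-1$ on $(0,\pi_1]$, $0$ on $[\tau_0,\tau_1]$ and $1$ on $[\pi_2,1)$, and has $\psi'>0$ elsewhere.
\end{itemize}
Put $\al^0=w\al+\ee\{(1-w)\phi+c\psi\}$. Then
\[
\x_j^T\partial_\tau\al^0=w\,\x_j^T\partial_\tau\al+(1-w)\phi'+w'(\x_j^T\al-\phi)+c\psi' .
\]
The support of $w'$ is a compact subset of $\{\psi'>0\}$, so this is positive for a large $c$, which we fix. Thus $\al^0$ extends $\al$ and satisfies Condition \ref{c1}. Its $\partial_\tau D_j$ is uniformly bounded for $\tau\ge\pi_1$, by compactness on $[\pi_1,\pi_2]$ and because $D_j=e^{-c}(1-\tau)$ beyond $\pi_2$. On $[0,\pi_1]$ its quantile function is $e^{-c}\tau$.

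We now change only this last piece. Since $\pi_0>1/m$, there is a smooth nonincreasing function $\chi$ with $\chi(0)=1$, $\chi=0$ on $[\pi_0,1)$ and $\chi'\ge-m$. Let $q$ be a smooth probability density with compact support in $(\pi_0,\pi_1)$. For $A>0$ put $a=\int_0^{\pi_0}A\chi/(1+A\chi)\,d\tau\le1$ and
\[
Q(\tau)=e^{-c}\int_0^\tau\frac{1+aq(u)}{1+A\chi(u)}\,du,\qquad \tau\le\pi_1.
\]
By the choice of $a$, $Q(\tau)=e^{-c}\tau$ near $\pi_1$. So replacing $\al^0$ by $\ee\log Q$ on $(0,\pi_1]$ preserves Condition \ref{c1}. On this range $D_j=e^c(1+A\chi)/(1+aq)$, and $\lambda=me^c(1+A)$. For $\tau\le\pi_0$ we get $-\partial_\tau D_j\le me^cA\le\lambda$. For $\tau\ge\pi_0$, $\partial_\tau D_j$ is bounded uniformly in $A$. Thus \eqref{ineq} holds for large $A$.

(c) Here $\lambda=mh_1$. Integrating \eqref{ineq} gives $D_1(\tau,t)\ge h_1(t)(1-m\tau)$. Hence $\partial_t(t+Q_1)=D_1\,\partial_\tau Q_1\ge0$ for $\tau\le1/m$.
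\end{proof}

The proof of Theorem \ref{rigid} needs one lemma. Let $g(u)=\log(e^u-1)$ for $u>0$.

\begin{lem}\label{indep}
Let $(c_i,k_i)$ be finitely many distinct real pairs, with all $k_i$ nonzero and of the same sign. Then the functions $\ell\mapsto g(c_i+k_i\ell)$ are linearly independent on any open interval where they are defined.
\end{lem}

\begin{proof}
Differentiating a linear relation gives $\sum_i\theta_ik_i/\{1-\exp(-c_i-k_i\ell)\}=0$. This identity extends meromorphically to $\mathbb C$. The $i$th function has its poles at $(-c_i+2\pi\sqrt{-1}\,r)/k_i$, $r\in\mathbb Z$. Among the indices with $\theta_i\ne0$, take one with $|k_i|$ largest, and consider its pole with $r=1$. Another such index $i'$ shares that pole only if $k_{i'}$ is an integer multiple of $k_i$. This forces $k_{i'}=k_i$, and then $c_{i'}=c_i$. So the pole cannot cancel, and all $\theta_i$ vanish.
\end{proof}

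\begin{proof}[Proof of Theorem \ref{rigid}]
Put $A(v)=\x_0^T\al(v,0)$ and $B(v)=\dd^T\al(v,0)$. The first entry of $\dd$ is zero, so $B$ is continuous on $[0,1)$. For each $z$, the map $v\mapsto A(v)+zB(v)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. By the model at $t=0$ we may write $\log T_j=A(V_j)+zB(V_j)$, where the law of $(V_1,\ldots,V_m)$ is the copula and is free of $z$.

Fix $\tau$. For $\ell<\log t_*$ put
\[
a(\ell)=\x_0^T\al(\tau,e^\ell)-\ell,\qquad b(\ell)=\dd^T\al(\tau,e^\ell).
\]
If $\ell=A(v)+zB(v)$, then $\{M>e^\ell\}=\{\min_jV_j>v\}$. Given this event, $V_1$ has a unique $\tau$-quantile $\chi(v)>v$, which is free of $z$. It equals $F_1\{e^\ell+Q_1(\tau,e^\ell)\mid0\}$ and is therefore continuous in $v$. Model \eqref{model} now reads
\begin{equation}\label{web}
a(\ell)+zb(\ell)=g\{A_1(v)+zB_1(v)\}\qquad\text{when }\ell=A(v)+zB(v),
\end{equation}
where $A_1=A\circ\chi-A$ and $B_1=B\circ\chi-B$.

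\emph{Step 1: $1/b$ and $a/b$ are locally affine on $\{b\ne0\}$.} Let $b(\ell_0)\ne0$. Take any $z_0$ in the interval, and let $v_0$ solve $A(v_0)+z_0B(v_0)=\ell_0$.

If $B(v_0)=0$, then \eqref{web} holds at $(\ell_0,v_0)$ for all $z$ in the interval. Since $g$ is strictly concave, this gives $B_1(v_0)=0$ and hence $b(\ell_0)=0$. So $B(v_0)\ne0$.

We can therefore solve for $z$ on a rectangle around $(v_0,\ell_0)$ on which $b\ne0$, and obtain
\begin{equation}\label{three}
a(\ell)+b(\ell)\frac{\ell-A(v)}{B(v)}=g\{c(v)+k(v)\ell\},
\end{equation}
where $k=B_1/B$ and $c=A_1-kA$ are continuous. For fixed $\ell$, distinct values of $v$ give distinct values of $z=\{\ell-A(v)\}/B(v)$, and hence distinct left sides. So $v\mapsto(c(v),k(v))$ is injective.

As a function of $\ell$, the left side of \eqref{three} lies in the span of $a(\ell)$, $b(\ell)$ and $\ell b(\ell)$. If $k$ were nonzero somewhere, four nearby values of $v$ would contradict Lemma \ref{indep}. Hence $k=0$ on the rectangle.

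Now subtract \eqref{three} at two values of $v$. The product of $b(\ell)$ and an affine function of $\ell$ is a nonzero constant, so $1/b$ is affine. Dividing \eqref{three} by $b$ shows that $a/b$ is affine.

\emph{Step 2: a fixed level.} Suppose that $b$ is not identically zero. On a component of $\{b\ne0\}$ the function $1/b$ is affine, so $b$ cannot tend to zero at a finite endpoint. The component is therefore all of $(-\infty,\log t_*)$.

Write $1/b=r_0+r_1\ell$. As $\ell\to-\infty$, $a(\ell)+\ell\to A(\tau)$. Since $a/b=\{-\ell+O(1)\}(r_0+r_1\ell)$ is affine, $r_1=0$. So $b$ is constant, $a$ is affine, and $a(\ell)=A(\tau)-\ell$.

Substitute this in \eqref{three} with $k=0$. Comparing coefficients of $\ell$ gives $B(v_0)=b$. Letting $\ell_0\to-\infty$ with $z_0$ fixed gives $b=B(0)$.

\emph{Step 3: all levels.} By Step 2 and continuity in $t$, for each $\tau$ the slope $\dd^T\al(\tau,\cdot)$ is constant on $[0,t_*]$, and its value $B(\tau)$ is $0$ or $B(0)$. Since $B$ is continuous on $[0,1)$, $B\equiv B(0)$. If $B(0)\ne0$, Step 2 applies at every level and gives $\x_0^T\al(\tau,t)=A(\tau)$.
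\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We use standard facts about Donsker classes (van der Vaart and Wellner, 1996, Sections 2.6, 2.7 and 2.10). Indicators of half-spaces, uniformly bounded monotone functions, and bounded families that are Lipschitz in a bounded Euclidean parameter are Donsker. So are finite sums and products of uniformly bounded Donsker classes.

(a) Write $R=R(t)$. The event $\{R=1\}$ is the intersection of $\{M\ge t\}$ and $\{\min_kC_k\ge t\}$. Given this event, censoring is still independent of the failure times and covariates. Also $\Pr(R=1,Y_j>t_u)>0$. The Kaplan--Meier expansion (Fleming and Harrington, 1991) gives, uniformly on $[t,t_u]$,
\[
\frac{G_j(u)}{\widehat G_j(u)}-1=\frac1n\sum_i\xi_{ij}(u)+o_p(n^{-1/2}),\qquad
\xi_{ij}(u)=R_i\int_t^u\frac{d\mathcal M^C_{ij}(s)}{\Pr(R=1,Y_j\ge s)},
\]
where $\mathcal M^C_{ij}(s)=I(Y_{ij}\le s,\Delta_{ij}=0)+\log G_j(Y_{ij}\wedge s)$. The $\xi_{ij}$ are bounded and have mean zero.

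Let $\mathcal A$ be a bounded neighborhood of $\{\al(\tau,t):\tau_a\le\tau\le\tau_b\}$ on which $t+\exp(\x_j^T\mathbf a)<t_u$ for all $\x_j\in\mathcal X$. For $\mathbf a\in\mathcal A$ define the vector measure
\[
\mu_{j,\mathbf a}(du)=E\big[R\X_jI\{T_j\in du,\ u\le t+\exp(\X_j^T\mathbf a)\}\big]
\]
and
\[
\bm\omega_i(\mathbf a,\tau)=R_i\sum_j\X_{ij}\Big[\frac{\Delta_{ij}I\{Y_{ij}\le t+\exp(\X_{ij}^T\mathbf a)\}}{G_j(Y_{ij})}-\tau\Big]+\sum_j\int\xi_{ij}\,d\mu_{j,\mathbf a}.
\]
With probability tending to one, $1/\widehat G_j$ lies in a fixed bounded class of monotone functions on $[t,t_u]$, and it converges uniformly to $1/G_j$. By asymptotic equicontinuity, replacing it by $1/G_j$ in the centered empirical part of \eqref{ee} costs $o_p(n^{-1/2})$. Applying the expansion above to the remaining part gives
\[
\Psi_n(\mathbf a,\tau)=n^{-1}\sum_i\bm\omega_i(\mathbf a,\tau)+o_p(n^{-1/2})
\]
uniformly in $(\mathbf a,\tau)$. The forecast densities are bounded on $[t,t_u]$, so $\mu_{j,\mathbf a}$ is Lipschitz in $\mathbf a$ in total variation. Thus the class $\{\bm\omega(\mathbf a,\tau)\}$ is Donsker and continuous in $L_2$. Its mean is
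\[
E\Big(R\sum_j\X_j\big[F_j\{t+\exp(\X_j^T\mathbf a)\mid t\}-\tau\big]\Big).
\]
This vanishes at $\mathbf a=\al(\tau,t)$, where it has the uniformly positive definite derivative
\[
\Lambda(\tau)=E\Big\{R\sum_j\frac{\X_j\X_j^T}{\X_j^T\partial_\tau\al(\tau,t)}\Big\}.
\]

Put $\bm\omega_i(\tau)=\bm\omega_i\{\al(\tau,t),\tau\}$ and $\widetilde\al(\tau)=\al(\tau,t)-\Lambda(\tau)^{-1}n^{-1}\sum_i\bm\omega_i(\tau)$. For each $\epsilon>0$, equicontinuity gives
\[
n^{1/2}\Psi_n\{\widetilde\al(\tau)+\epsilon n^{-1/2}\mathbf u,\tau\}=\epsilon\Lambda(\tau)\mathbf u+o_p(1),
\]
uniformly over $\tau$ and unit vectors $\mathbf u$. With probability tending to one, the subgradient therefore points outward on all these spheres. By convexity, minimizers exist and lie within $\epsilon n^{-1/2}$ of $\widetilde\al(\tau)$. This proves (a).

(b) Let $\varepsilon_n(\tau)=\x_1^T\{\widehat\al(\tau,t)-\al(\tau,t)\}$. By (a), it is uniformly $O_p(n^{-1/2})$ and varies by $o_p(n^{-1/2})$ on shrinking neighborhoods of $\tau^*$. The derivative $\x_1^T\partial_\tau\al$ is continuous and positive. So, outside a set of levels of length $o_p(n^{-1/2})$, the indicator in \eqref{est} is that of $\tau\le\tau^*-\varepsilon_n(\tau^*)/\x_1^T\partial_\tau\al(\tau^*,t)$. Hence
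\begin{equation}\label{Fhat}
\widehat F-\tau^*=\frac1n\sum_i\frac{\x_1^T\Lambda(\tau^*)^{-1}\bm\omega_i(\tau^*)}{\x_1^T\partial_\tau\al(\tau^*,t)}+o_p(n^{-1/2}).
\end{equation}

By Theorem \ref{smooth} and independent censoring,
\[
\mathcal M_{ij}(s)=N_{ij}(s)-\int_0^sR_i(u)\exp\{-\X_{ij}^T\be(u)\}\,du
\]
is a martingale. Let $\be_l=\delta^{-1}\int_{I_l}\be(s)\,ds$, and write
\[
U_l(\be_l)=Z_l+r_l,\qquad Z_l=\frac1{n\delta}\sum_{i,j}\X_{ij}\int_{I_l}d\mathcal M_{ij}.
\]
Then $E\|Z_l\|^2=O(L/n)$ uniformly in $l$. Since $\be$ is Lipschitz and $\be_l$ is its average, a cluster at risk throughout $I_l$ contributes $O(\delta^2/n)$ to $r_l$. A cluster that leaves during $I_l$ contributes $O(\delta/n)$, and each cluster leaves at most once. Therefore
\begin{equation}\label{orders}
\sum_l\|r_l\|=O(\delta),\qquad \sum_l\|U_l(\be_l)\|^2=O_p(L^2/n+\delta^2)=o_p(1).
\end{equation}

Let
\[
\Gamma(s)=E\Big[R(s)\sum_j\X_j\X_j^T\exp\{-\X_j^T\be(s)\}\Big],
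\]
which is continuous and positive definite on $[0,t]$. The matrices $\Gamma_l=E\{\nabla U_l(\be_l)\}$ approximate $\Gamma$ uniformly. The functions $R(s)\sum_j\X_j\X_j^T\exp(-\X_j^T\mathbf b)$, with $\mathbf b$ bounded, form a Donsker class. So $\max_l\|\nabla U_l(\be_l)-\Gamma_l\|=O_p(n^{-1/2})$.

Each $U_l$ is the gradient of a convex function, and its second derivatives are uniformly bounded on bounded sets. By \eqref{orders}, with probability tending to one all the roots exist, are unique, and satisfy
\[
\widehat\be_l-\be_l=-\Gamma_l^{-1}U_l(\be_l)+O_p(1)\big\{\|U_l(\be_l)\|^2+n^{-1/2}\|U_l(\be_l)\|\big\},
\]
with the $O_p(1)$ factor uniform in $l$.

Put $H=\int_0^t\lambda\,ds$ and $\mathbf c_l=\sum_j\x_j\exp(-\x_j^T\be_l)$. We have $H=\delta\sum_{l,j}\exp(-\x_j^T\be_l)+O(\delta^2)$. A Taylor expansion and \eqref{orders} give
\[
\widehat H-H=\delta\sum_l\mathbf c_l^T\Gamma_l^{-1}Z_l+O_p(L/n+L^{-2})+o_p(n^{-1/2}).
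\]
The remainders are $o_p(n^{-1/2})$ by the choice of $L$. The step function $\mathbf c_l^T\Gamma_l^{-1}$ is deterministic and converges uniformly. By the martingale isometry,
\[
\widehat H-H=\frac1n\sum_i\zeta_i+o_p(n^{-1/2}),\qquad
\zeta_i=\sum_j\int_0^t\Big\{\sum_kh_k(s)\x_k\Big\}^T\Gamma(s)^{-1}\X_{ij}\,d\mathcal M_{ij}(s).
\]
By \eqref{joint}, $S(y,t\mid\x)=e^{-H}(1-\tau^*)$. The last display, \eqref{Fhat}, the delta method and the central limit theorem complete the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abrams, S., Janssen, P. and Veraverbeke, N. (2021). Quantiles of the conditional residual lifetime. \emph{Statistics} 55, 1271--1290.

Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

Diaconis, P. and Zabell, S. L. (1982). Updating subjective probability. \emph{J. Amer. Statist. Assoc.} 77, 822--830.

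Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

Ghurye, S. G. and Marshall, A. W. (1984). Shock processes with aftereffects and multivariate lack of memory. \emph{J. Appl. Probab.} 21, 786--801.

Gupta, R. C. and Langford, E. S. (1984). On the determination of a distribution by its median residual life function: a functional equation. \emph{J. Appl. Probab.} 21, 120--128.

Jewell, N. P. and Nielsen, J. P. (1993). A framework for consistent prediction rules based on markers. \emph{Biometrika} 80, 153--164.

Joe, H. and Proschan, F. (1984). Percentile residual life functions. \emph{Oper. Res.} 32, 668--678.

Jung, S.-H., Jeong, J.-H. and Bandos, H. (2009). Regression on quantile residual life. \emph{Biometrics} 65, 1203--1212.

Li, R., Huang, X. and Cortes, J. (2016). Quantile residual life regression with longitudinal biomarker measurements for dynamic prediction. \emph{J. R. Stat. Soc. C} 65, 755--773.

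Li, W., Li, L. and Astor, B. C. (2023). A comparison of two approaches to dynamic prediction: joint modeling and landmark modeling. \emph{Stat. Med.} 42, 2101--2115.

Ma, Y. and Wei, Y. (2012). Analysis on censored quantile residual life model via spline smoothing. \emph{Statist. Sinica} 22, 47--68.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.

Murphy, S. A. and Sen, P. K. (1991). Time-dependent coefficients in a Cox-type regression model. \emph{Stochastic Process. Appl.} 39, 153--180.

Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{J. Amer. Statist. Assoc.} 84, 487--493.

Peng, L. and Fine, J. P. (2009). Competing risks quantile regression. \emph{J. Amer. Statist. Assoc.} 104, 1440--1453.

Shafaei Noughabi, M. and Kayid, M. (2019). Bivariate quantile residual life: a characterization theorem and statistical properties. \emph{Statist. Papers} 60, 2001--2012.

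Tian, L., Zucker, D. and Wei, L. J. (2005). On the Cox model with time-varying regression coefficients. \emph{J. Amer. Statist. Assoc.} 100, 172--183.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yu, T., Xiang, L. and Jeong, J.-H. (2025). Quantile residual lifetime regression for multivariate failure time data. arXiv:2503.00716; \emph{Statist. Sinica}, doi:10.5705/ss.202024.0369.

Zhu, Y., Li, L. and Huang, X. (2019). Landmark linear transformation model for dynamic prediction with application to a longitudinal cohort study of chronic disease. \emph{J. R. Stat. Soc. C} 68, 771--791.

\endgroup
\end{document}
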